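# One Trajectory Is Enough: The Exact Context Length for Learning Random Cellular Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can learn a cellular automaton in context by retrieving earlier occurrences of each neighborhood configuration. Existing guarantees assume that these occurrences exist, and estimate the necessary context by treating configurations as independent samples. They are not independent, because the unknown rule generates its own inputs. We prove that for almost every rule the independent model is nevertheless asymptotically exact. If the rule table has $Q\to\infty$ entries, then $\lambda Q$ observed updates leave a fraction $e^{-\lambda}$ of it unseen, and $Q(\ln Q+\gamma)$ updates cover it with probability tending to $\exp(-e^{-\gamma})$. This holds for deterministic and stochastic rules, in every dimension and over every alphabet, for horizons up to a small power of $Q$. For deterministic rules it determines the optimal learning curve of any architecture and a sharp threshold for sequence accuracy. For three natural families of stochastic rules we remove the restriction on the horizon. The main step is of independent interest: under any fixed positive noise rate, almost every automaton with a large radius or a large alphabet locally forgets its initial condition in polylogarithmic time.

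## 1 Introduction

A model that forecasts a dynamical system in context must learn from whatever the system happens to do. Its examples come from a single trajectory, and the law being learned also decides which examples appear.

Cellular automata isolate this difficulty. The work on *spatial induction heads* [1, 2] describes two-layer transformers that gather the neighborhood of a cell, find earlier cells with the same neighborhood, and copy what followed. Such a circuit succeeds when the context contains a precedent. Its guarantees therefore assume coverage of the rule table, and the accompanying experiments discard trajectories that lack it.

How long must the context be? Proposition B.2 of [1] gives a coupon-collector estimate under the assumption that all configurations are independent and uniform, and its authors point out that this assumption is false. For a deterministic rule, every frame is a function of the first, and near the coverage threshold almost every update reuses a table entry. Noise does not resolve the problem by itself, since some noisy automata remember their initial condition forever [12, 13].

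We analyze the true trajectory. Our contributions are:

1. We show that a random rule, deterministic or not, produces every configuration and every pair of configurations with nearly the same probability as independent symbols do, for polynomially many steps (Section 4.1).
2. We show that almost every noisy automaton locally forgets every initial condition, at any fixed noise rate and in any dimension. This covers both classical limits, large radius and large alphabet (Section 4.2).
3. We derive Poisson precedent counts and a Gumbel law for the coverage time (Section 4.3). For deterministic rules, these give matching upper and lower bounds for in-context learning (Section 5).

## 2 Related work

**In-context learning of automata.** Induction heads were identified in language models [3] and analyzed on Markov chains [4]. Burtsev [5] trains transformers on unseen cellular automata, and [1, 2] construct circuits for the task. The CellARC benchmark [6] controls coverage when it generates data. Castronuovo et al. [7] fit a coupon-collector curve to orbits of Rule 30 and describe it as an empirical guide. We know of no earlier proof of a coverage law for multi-step trajectories of a random rule.

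**Random cellular automata.** The prevalence of chaotic rules was observed by Wolfram [8]. It is usually modeled by approximations that discard long-range correlations [9] or redraw the rule at each step [10]. Gravner and Liu [11] rigorously determine the longest period of a random rule on a ring no longer than its neighborhood, where the relevant table lookups are independent. We keep the rule fixed in a regime where lookups are heavily reused.

**Noisy automata.** Elementary percolation arguments give forgetting when the noise rate exceeds $1-1/k$, for neighborhoods of size $k$. At low noise, Toom [12] and Gács [13] give counterexamples. Marcovici, Sablik and Taati [14] and Marcovici and Taati [15] use relative entropy to treat automata that preserve a product measure. Our argument for large alphabets adapts their method. A random rule does not preserve the uniform measure, and our work lies in finding a substitute for that property.

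**Tools.** The independent coupon-collector limit is due to Erdős and Rényi [16], and Móri [17] treats overlapping words in an independent sequence. Our avoidance estimate has the form of the Janson and Suen inequalities [18]. We also borrow hypercontractive mixing arguments [19, 20], domain-wall counting from random tensor networks [21], and expansions in signed quasirandom kernels [22].

## 3 Formulating learning from one trajectory

### 3.1 Random rules on spatial grids

Fix a dimension $d$. The grid is $\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$, with volume $L$ and shortest side $W$. Cells take values in a set $\mathcal S$ of size $V\ge2$. The neighborhood $\mathcal N\subseteq\{-r,\dots,r\}^d$ has $k\ge2$ offsets, so there are $Q=V^k$ configurations.

A *rule* $f$ assigns to each configuration $c\in\mathcal S^{\mathcal N}$ a distribution $f(\cdot\mid c)$ on $\mathcal S$, called its *row*. The initial frame $x_0$ is uniform. Cells then update conditionally independently:
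$$x_{t+1,i}\sim f(\cdot\mid C(t,i)),\qquad C(t,i)=(x_{t,i+\delta})_{\delta\in\mathcal N}.$$

**Definition 3.1 (Unbiased prior).** A prior on rules is *unbiased* if its rows are independent and the mean of each row is uniform.

The uniform prior on deterministic rules is unbiased. So is each of the following families, in which $\varepsilon\in(0,1)$ and $\alpha>0$ are arbitrary constants.

- **(I) Large radius.** $V$ is fixed, $\mathcal N=\{-r,\dots,r\}^d$ and $r\to\infty$. The rule is $f=(1-\varepsilon)g+\varepsilon/V$, with $g$ drawn from any unbiased prior.
- **(II) Large alphabet.** $\mathcal N$ is fixed and $V\to\infty$. The rule is $f=(1-\varepsilon)g+\varepsilon/V$, with $g$ a uniform deterministic rule.
- **(III) Dirichlet rules.** $\mathcal N$ is fixed, $V\to\infty$, and the rows are independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, the prior used in [2].

All limits are taken as $Q\to\infty$.

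### 3.2 Examples and coverage

The *example* $z=(t,i)$ is the pair $(C(t,i),x_{t+1,i})$. Examples are ordered as in the flattened token sequence, by time and then in row-major order. The first $n$ of them occupy $T=\lceil n/L\rceil$ steps.

Let $K_c(n)$ count those with configuration $c$, and let
$$M(n)=\#\{c:K_c(n)=0\}$$
be the number of missing configurations. We write $\mathbb P_{\rm iid}$ for the law under which all space-time cells are independent and uniform.

## 4 Pseudorandomness of a single trajectory

### 4.1 Local statistics

We first work on $\mathbb Z^d$. A *pyramid* is a set $\{(t,i):0\le t\le H,\ |i|_\infty\le R-rt\}$. It contains the parents of each of its cells after time zero. A *window* is a subset of the form $\{t\}\times(i+\mathcal N)$.

**Theorem 4.1 (Local statistics).** *Fix an unbiased prior and a pyramid with at most $Q^{1/100}$ cells. With probability $1-O(1/Q)$ over $f$, the following holds for all windows $w,w'$ of the pyramid, possibly equal, and all configurations $c,c'$. The event $A$ that $w$ reads $c$ and $w'$ reads $c'$ satisfies*
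$$|\mathbb P(A\mid f)-\mathbb P_{\rm iid}(A)|\le Q^{-17/16}.$$

The error is much smaller than the probability $1/Q$ of one configuration, and no configuration is excepted. Both features are needed, since a single rare configuration would delay coverage. The proof, in Appendix B, traces each reuse of the table backward in time until it reaches an improbable coincidence among newly drawn symbols.

### 4.2 Forgetting

Let $P^t(x,\cdot)$ be the law of frame $t$ on $\mathbb Z^d$, started from $x$, and put $\eta=(\ln Q)^{-3}$.

**Definition 4.2 (Forgetting).** A rule *forgets at scale $\tau$* if, for all initial frames $x,x'$ and every event $E$ depending on the box of radius $12r\tau$,
$$P^\tau(x,E)\le(1+\eta)P^\tau(x',E)+Q^{-2}.$$

**Theorem 4.3 (Almost every noisy automaton forgets).** *With probability $1-o(1)$, a rule from family (I) forgets at scale $\tau=3\lceil(\ln\ln Q)^2\rceil$, and a rule from family (II) or (III) forgets at scale $\tau=\lceil\ln V\rceil^3$. Moreover, uniformly over initial frames and times $t\ge\tau$, the law of that box is within $o(1)$ of uniform in total variation.*

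The initial frames may be chosen with full knowledge of the rule. Appendix C proves that a random rule is nearly *balanced* on boxes of the relevant size, meaning that it maps the uniform law close to itself. The rule then cannot rebuild structure as quickly as the noise destroys it.

### 4.3 Coverage

**Theorem 4.4 (One trajectory is enough).** *Assume one of the following, where $T$ is the number of steps occupied by the examples considered.*

- *(A) The prior is unbiased, $T(rT)^d\le Q^{1/101}$, and $W\ge30rT$.*
- *(B) The prior belongs to family (I), (II) or (III), and $W\ge\ln^4Q$. The horizon $T$ is unrestricted.*

*Then the following limits hold conditionally on $f$, for all $f$ in a set of prior probability $1-o(1)$.*

1. ***Precedent counts.*** *If $n/Q\to\lambda\in(0,\infty)$, then for every $j\ge0$, in probability,*
$$\frac1Q\#\{c:K_c(n)=j\}\to e^{-\lambda}\frac{\lambda^j}{j!}.$$
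2. ***Coverage time.*** *If $n/Q-\ln Q\to\gamma\in\mathbb R$, then $M(n)$ converges in law to $\mathrm{Poisson}(e^{-\gamma})$. In particular,*
$$\mathbb P(M(n)=0\mid f)\to\exp(-e^{-\gamma}).$$
3. ***Late arrivals.*** *If in addition $(n'-n)/Q\to\mu\in(0,\infty)$, then $M(n)-M(n')$ converges in law to $\mathrm{Poisson}(e^{-\gamma}(1-e^{-\mu}))$.*

The proof is in Appendix D. On grids with equal sides, the condition on $W$ in (A) follows from the other assumptions.

The limits involve the geometry only through $Q$ and $n$. Space and time are therefore interchangeable sources of examples. Under (B), a grid with polylogarithmically many cells, followed for almost $Q$ steps, covers the table after the same number of updates as one enormous random frame.

## 5 Spatial induction heads learn at the optimal rate

Call a predictor *consistent* if it is correct whenever the current configuration has already occurred. This is the property that spatial induction heads are constructed to have [1, 2].

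**Corollary 5.1 (Optimal in-context learning).** *Let $f$ be a uniform deterministic rule, and assume (A).*

1. *If $n/Q\to\lambda$, every causal predictor makes at least $(1-1/V)(1-e^{-\lambda}+o(1))Q$ mistakes in expectation on the first $n$ examples. Every consistent predictor attains this value.*
2. *Suppose that the context has $Q(\ln Q+\gamma+o(1))$ examples and the next $(\mu+o(1))Q$ must all be predicted correctly. Put $\beta=e^{-\gamma}(1-e^{-\mu})$.*
   - *The lookup table with uniform guesses succeeds with probability $e^{-(1-1/V)\beta}+o(1)$.*
   - *Every consistent predictor succeeds with probability at least $e^{-\beta}-o(1)$.*
   - *For each fixed $j$, every predictor succeeds with probability at most $V^{-j}+\mathbb P(\mathrm{Poisson}(\beta)<j)+o(1)$.*

*Proof.* Given the past, the output of a new configuration is uniform. Any predictor therefore misses it with probability $1-1/V$. There are $Q-M(n)$ such examples, so the first claim follows from Theorem 4.4(1).

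For the second, let $X=M(n)-M(n')$ count the new configurations after the context. Uniform guessing succeeds with probability $\mathbb EV^{-X}$, and a consistent predictor succeeds when $X=0$. For any predictor, the probability that $X\ge j$ and the first $j$ new outputs are guessed correctly is at most $V^{-j}$. Apply Theorem 4.4(3). ∎

Optimal sequence accuracy thus rises from zero to one at context length $Q\ln Q$, within a window of order $Q$. The lower bound applies even to predictors that know the grid and the neighborhood.

## 6 Conclusion and future work

We replaced the independence assumption behind spatial in-context learning with a theorem about the actual dynamics. In the regimes above, a typical rule supplies its own examples at the rate of an independent sampler.

Three limitations remain. First, the results are asymptotic and give no numerical guarantee for the small tables used in [1]. Second, for noiseless rules we reach only horizons up to a small, unoptimized power of $Q$. Trajectories long enough to wrap around the grid are open in that case. Third, Theorem 4.3 gives local forgetting up to a vanishing error. It does not establish uniqueness of the invariant measure on the infinite lattice.

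## References

[1] Anonymous. Spatial induction heads: In-context learning of multidimensional cellular automata. Manuscript submitted to NeurIPS, 2026.

[2] K. Kazemian, M. Xu, J. Thickstun, and S. Dean. Spatial induction heads: In-context learning of multidimensional cellular automata. arXiv:2610.09124, 2026.

[3] C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

[4] E. Edelman, N. Tsilivis, B. Edelman, E. Malach, and S. Goel. The evolution of statistical induction heads. *NeurIPS*, 2024.

[5] M. Burtsev. Learning elementary cellular automata with transformers. arXiv:2412.01417, 2024.

[6] CellARC: Measuring intelligence with cellular automata. arXiv:2511.07908, 2025.

[7] N. Castronuovo, A. Dennunzio, and L. Margara. Computing functions through the orbits of dynamical systems: the case of cellular automata. arXiv:2610.34096, 2026.

[8] S. Wolfram. Universality and complexity in cellular automata. *Physica D*, 10, 1984.

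[9] H. Gutowitz, J. Victor, and B. Knight. Local structure theory for cellular automata. *Physica D*, 28, 1987.

[10] B. Derrida and Y. Pomeau. Random networks of automata: a simple annealed approximation. *Europhysics Letters*, 1, 1986.

[11] J. Gravner and X. Liu. One-dimensional cellular automata with random rules: longest temporal period of a periodic solution. arXiv:1909.06914, 2019.

[12] A. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, 1980.

[13] P. Gács. Reliable cellular automata with self-organization. *Journal of Statistical Physics*, 103, 2001.

[14] I. Marcovici, M. Sablik, and S. Taati. Ergodicity of some classes of cellular automata subject to noise. *Electronic Journal of Probability*, 24, 2019.

[15] I. Marcovici and S. Taati. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. Preprint, 2025.

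[16] P. Erdős and A. Rényi. On a classical problem of probability theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 6, 1961.

[17] T. Móri. On the waiting time till each of some given patterns occurs as a run. *Probability Theory and Related Fields*, 87, 1991.

[18] S. Janson. New versions of Suen's correlation inequality. *Random Structures & Algorithms*, 13, 1998.

[19] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

[20] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6, 1996.

[21] P. Hayden et al. Holographic duality from random tensor networks. *Journal of High Energy Physics*, 2016.

[22] L. Lovász. Subgraph densities in signed graphons and the local Simonovits–Sidorenko conjecture. *Electronic Journal of Combinatorics*, 18, 2011.

[23] D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

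## A Notation reference

| Variable | Description |
|---|---|
| $V,\ k,\ r$ | Alphabet size, neighborhood size, radius |
| $Q=V^k$ | Number of rows of the rule |
| $b,\ q$ | Cells in a pyramid, number of replicas |
| $\partial(s)$ | Number of points of $\mathcal N+s$ outside $\mathcal N$ |
| $\tau,\ \eta$ | Forgetting scale, and the error $(\ln Q)^{-3}$ |
| $u$ | Uniform law on the relevant box |

We order $\mathbb Z^d$ lexicographically. This order is invariant under translation. Note that $\partial(s)=\partial(-s)$.

## B Deferred Proofs for Local Statistics

### B.1 Overlapping neighborhoods

**Lemma B.1 (Overlaps).**

1. *For $0\le j\le k/2$, at most $2j$ shifts $s>0$ have $\partial(s)\le j$.*
2. *Among more than $3k/4$ distinct translates of $\mathcal N$, some two have a union of size at least $5k/4$.*
3. $\sum_{s>0,\ \partial(s)<k}V^{-\partial(s)}\le5$.

*Proof.* For (1), take $j$ to be an integer and list the offsets as $\delta_1<\dots<\delta_k$. If $\partial(s)\le j$, adding $s$ is an increasing bijection between two subsets of $\mathcal N$, each missing at most $j$ points. It gives at least $k/2$ pairs with $\delta_{a'}-\delta_a=s$ and $1\le a'-a\le j$. There are at most $kj$ such index pairs in total.

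For (2), an integer $m>3k/4$ satisfies $m-1\ge k/2$ when $k\ge2$. The differences from the smallest translate therefore give at least $k/2$ positive shifts. By (1), one of them has $\partial(s)\ge k/4$.

For (3), part (1) shows that the shifts with $\partial(s)\le k/2$ contribute at most $\sum_{a\ge1}2^{-a/2}<2.5$. The others contribute at most $(k^2/2)2^{-k/2}<2.5$. ∎

### B.2 Tracing repetitions

Run $q$ *replicas* of a pyramid with $b$ cells, independently given the same $f$. For any event $A$, the moment $\mathbb E[\mathbb P(A\mid f)^q]$ is the probability that $A$ occurs in every replica. In this subsection, probabilities also average over $f$.

Reveal cells by time, then by replica, then by position, and order windows in the same way. If one window precedes another, each of its cells precedes the corresponding cell of the other.

A cell is *recycled* if its parent window has the same content as the parent window of an earlier cell. All other cells, including those at time zero, are *fresh*. Earlier cells determine whether a cell is fresh. Given those cells, a fresh cell is uniform, because it is either initial or drawn from a row not yet consulted.

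**Lemma B.2 (Cost of prescribed symbols).** *Fix a set $Y$ of cells. Require each to equal either a specified symbol or a specified earlier cell. The probability that all requirements hold and at least $a$ cells of $Y$ are fresh is at most $V^{-a}$.*

*Proof.* Give each cell of $Y$ the factor $0$ if it violates its requirement. Otherwise give it $V$ if it is fresh and $1$ if it is recycled. Each factor has conditional mean at most one. Apply Markov's inequality to their product. ∎

Fix two configurations. Call a window *old* if it reads one of them or has the same content as an earlier window. The parent window of a recycled cell is old. In a given replica, an old window together with the source of its content can be specified in at most $\Xi=b(qb+2)$ ways. Such a specification imposes requirements of the kind in Lemma B.2.

**Lemma B.3 (Tracing).**

1. *Every replica contains an old window with probability at most $(\Xi/Q)^q$.*
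2. *Every replica contains old windows at two different times with probability at most $(\Xi^3Q^{-5/4})^q$.*

*Proof.* An earliest old window of a replica has no recycled cell, so it has $k$ fresh cells. Specify one in each replica and apply Lemma B.2. This proves (1).

For (2), it suffices to find in each replica at most three old windows whose union has at least $5k/4$ fresh cells. Consider unions $Y$ of one or two old windows at a common time. Call $Y$ *admissible* if $|Y|\ge5k/4$, or if the replica has an old window at an earlier time. By hypothesis an admissible set exists. Take one at the earliest possible time.

If $Y$ had more than $3k/4$ recycled cells, Lemma B.1(2) would give two of their parent windows forming an earlier admissible set. Hence $Y$ has at least $k/4$ fresh cells.

If there is an old window at an earlier time, an earliest one supplies $k$ more fresh cells. If there is none, every cell of $Y$ is fresh and $|Y|\ge5k/4$. ∎

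### B.3 Concentration over the rule

**Lemma B.4.** *For an event $A$ in a pyramid with $b$ cells, let $Z=\mathbb P(A\mid f)$ and $I_c=\mathbb P(A\text{ and row }c\text{ is consulted}\mid f)$. For $q\ge2$,*
$$\|Z-\mathbb EZ\|_q\le q^{3/2}\Big(b\,Q^{1/q}\,\|Z\|_q\max_c\|I_c\|_q\Big)^{1/2}.$$

*Proof.* Reveal the rows in order, with filtration $(\mathcal F_c)$. Since $Z-I_c$ does not depend on row $c$, the martingale differences of $Z$ are
$$D_c=\mathbb E[I_c\mid\mathcal F_c]-\mathbb E[I_c\mid\mathcal F_{c-1}].$$
Thus $D_c^2\le\mathbb E[I_c^2\mid\mathcal F_c]+\mathbb E[I_c^2\mid\mathcal F_{c-1}]$.

Burkholder's inequality [23] gives $\|\sum D_c\|_q\le q\|(\sum D_c^2)^{1/2}\|_q$. The dual of Doob's maximal inequality gives $\|\sum\mathbb E[X_c\mid\mathcal F_c]\|_p\le p\|\sum X_c\|_p$ for $X_c\ge0$ and $p\ge1$. Applying it with $p=q/2$ to both filtrations, we obtain
$$\|Z-\mathbb EZ\|_q\le q^{3/2}\big\|\big(\textstyle\sum I_c^2\big)^{1/2}\big\|_q.$$
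Finally, $\sum I_c\le bZ$ and $\|\max_cI_c\|_q\le Q^{1/q}\max_c\|I_c\|_q$. Cauchy–Schwarz completes the proof. ∎

### B.4 Proof of Theorem 4.1

Take $q=1000$ and $Z=\mathbb P(A\mid f)$. If $w$ and $w'$ have different times, then $\mathbb P_{\rm iid}(A)=Q^{-2}$, and Lemma B.3 gives $\|Z\|_q=O(b^6Q^{-5/4})$.

Suppose they have the same time $t$, and truncate the pyramid there. If $c,c'$ conflict on the overlap, both probabilities vanish. Otherwise put $Y=w\cup w'$, so that $\mathbb P_{\rm iid}(A)=V^{-|Y|}$.

With one replica, earlier frames determine whether all of $Y$ is fresh, and in that case $Y$ is uniform. If some cell of $Y$ is recycled, there is an old window before time $t$. This has probability $O(b^2/Q)$, and it occurs together with $A$ with probability $O(b^6Q^{-5/4})$. Hence
$$\mathbb EZ=V^{-|Y|}+O(b^6Q^{-5/4}).$$

Lemma B.3 also gives $\|Z\|_q=O(b^2/Q)$. Applied with the fixed configurations $c$ and $c''$, it gives $\|I_{c''}\|_q=O(b^6Q^{-5/4})$ for every $c''$. Lemma B.4 now yields
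$$\|Z-\mathbb EZ\|_q=O(b^{9/2}Q^{-9/8+1/2000}).$$

In both cases $\|Z-\mathbb P_{\rm iid}(A)\|_q=O(Q^{-1.079})$. A deviation above $Q^{-17/16}$ therefore has probability $O(Q^{-16})$. A union bound over at most $b^2Q^2$ events finishes the proof. ∎

## C Deferred Proofs for Forgetting

Let $N_\varepsilon$ be the operator that independently resamples each cell uniformly with probability $\varepsilon$. In families (I) and (II), one step applies $g$ and then $N_\varepsilon$.

### C.1 Large radius

Let $B_j$ be the centered box of radius $rj$. Let $Z_j$ be the density, relative to $u$, of the output of $g$ on $B_j$ when the input is uniform.

**Lemma C.1 (Pointwise balance).** *With probability $1-o(1)$, we have $\|Z_j-1\|_\infty\le\zeta:=Q^{-1/10}$ for all $1\le j\le(\ln\ln Q)^3$.*

*Proof.* Fix $j$ and a pattern $y$ on $B_j$, and put $m=|B_j|\le j^dk$. Use $q=\lceil\ln Q\rceil$ replicas of the pyramid with base $B_{j+1}$ and top $B_j$, run under $g$. Let $A$ be the event that the top reads $y$.

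In one replica, let $R\subseteq B_j$ consist of the positions whose parent window is old. If $R$ is nonempty, select a maximal subset of $R$ with pairwise sup-distances exceeding $r$. Also select a point of $R$ with largest first coordinate. At most $(2j)^d+1$ points are selected.

The selected windows cover all positions of $R$. They also cover at least $r(2r+1)^{d-1}\ge k/3$ further positions, beyond its largest first coordinate. All these base cells are fresh, and at least $m-|R|$ top cells are fresh. So $A$ and the selected windows prescribe at least $m$ fresh cells in every case, and at least $m+k/3$ if $R\ne\emptyset$.

The number of specifications per replica is at most $(\Xi+1)^{(2j)^d+1}=Q^{o(1)}$, since $\Xi$ is polylogarithmic in $Q$. By Lemma B.2,
$$\|\mathbb P(A\mid g)\|_q\le V^{-m}Q^{o(1)},\qquad\|I_c\|_q\le V^{-m}Q^{-1/3+o(1)}.$$
Separating the event that the whole top is fresh, as in Appendix B.4, gives $\mathbb EZ_j(y)=1+O(Q^{-1/3+o(1)})$. Lemma B.4 then gives $\|Z_j(y)-1\|_q\le Q^{-1/6+o(1)}$.

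The bound $\zeta$ therefore fails with probability at most $Q^{-q/20}$. This permits a union bound over $j$ and the at most $Q^{j^d}$ patterns. ∎

*Proof of Theorem 4.3 for family (I).* We use two standard properties of $N_\varepsilon$ on any finite product space. First, $\|N_\varepsilon h\|_2\le(1-\varepsilon)\|h\|_2$ when $h$ has mean zero. Second, by hypercontractivity [19, 20], there is $a=a(V,\varepsilon)>1$ such that
$$\|N_\varepsilon h\|_{1+a(p-1)}\le\|h\|_p\qquad(p>1).$$

Let $G$ push densities on $B_{j+1}$ through $g$ to densities on $B_j$. Thus $(Gh)(y)=Z_j(y)\,\mathbb E[h(x)\mid y]$ for uniform $x$. Lemma C.1 and Jensen's inequality give
$$\|Gh\|_p\le(1+\zeta)\|h\|_p,\qquad\|G1-1\|_\infty\le\zeta.$$

Put $\sigma=\tau/3$ and $m=|B_{13\tau}|$. Since $m$ is polylogarithmic in $Q$, we have $a^\sigma\ge m$ for large $Q$. From any initial frame, let $h_t=1+e_t$ be the density of frame $t$ on $B_{13\tau-t}$. Then
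$$h_{t+1}=N_\varepsilon Gh_t,\qquad e_{t+1}=N_\varepsilon(Ge_t+G1-1),$$
and the last argument has mean zero. We proceed in three phases of $\sigma$ steps.

1. Initially $\|h_0\|_{1+1/m}\le V$. Hypercontractivity gives $\|h_\sigma\|_2\le2V$.
2. Contraction in $L^2$ gives $\|e_{2\sigma}\|_2\le2V(1-\varepsilon/2)^\sigma+\sigma\zeta$.
3. Hypercontractivity gives $\|e_\tau\|_m\le2\|e_{2\sigma}\|_2+2\sigma\zeta$.

There are at most $V^m$ patterns, so $\|e_\tau\|_\infty\le V\|e_\tau\|_m=e^{-\Omega(\sigma)}=o(\eta)$. This proves forgetting. Conditioning on frame $t-\tau$ proves closeness to uniform at every $t\ge\tau$. ∎

### C.2 Large alphabet

Here we establish balance in a fixed moment. For $J\subset\mathbb Z^d$, let $Z_J$ be the density of the output of $g$ on $J$ under uniform input.

**Lemma C.2 (Moment balance).** *Fix an integer $p\ge2$. If $m=|J|$ is at most a fixed power of $\ln V$, then*
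$$\mathbb E_g\,\mathbb E_{y\sim u}Z_J(y)^p\le1+V^{-1/k+o(1)}.$$

*Proof.* Take $p$ independent uniform inputs $x$ on $J+\mathcal N$. Consider their $pm$ windows at positions in $J$, and let $R(x)$ be $pm$ minus the number of distinct contents. Call $x$ *compatible* with $y$ if windows with equal contents have equal labels in $y$. Then
$$\mathbb E_gZ_J(y)^p=\mathbb E_x\big[V^{R(x)}\mathbf 1\{x\text{ is compatible with }y\}\big].\tag{1}$$

Call $j\in J$ *plain* if the symbol $y_j$ occurs only once in $y$. If $v$ positions are not plain, at least $v/2$ positions repeat an earlier symbol. For uniform $y$, this has probability at most $(m^2/V)^{v/2}$.

**Step 1: Types.** At each $i\in J+\mathcal N$, let $\pi_i$ partition the $p$ inputs by their symbol. Elsewhere let $\pi_i$ be the partition into singletons. Let $\Omega$ partition the $pv$ windows at non-plain positions by content. We call $(\pi,\Omega)$ the *type* of $x$.

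The rank $\operatorname{rk}$ of a partition is its number of elements minus its number of blocks. Write $\bar\pi_j$ for the common refinement of the $\pi_{j+\delta}$, $\delta\in\mathcal N$. In a compatible $x$, a window at a plain position can equal only windows at that position. So the type determines all equalities between windows, and
$$R=\sum_{j\text{ plain}}\operatorname{rk}\bar\pi_j+\operatorname{rk}\Omega\le\sum_{j\in\mathbb Z^d}\operatorname{rk}\bar\pi_j+pv.$$

**Step 2: The weight of a type.** Each of $R$ windows has its first cell equal to a specified earlier cell. These first cells are distinct, so the type has probability at most $V^{-R}$.

It also has probability at most $V^{-\sum_i\operatorname{rk}\pi_i}$. Call $j\in\mathbb Z^d$ a *wall* if $\pi$ is not constant on $j+\mathcal N$, and let $w$ count the walls. At a wall, some $\pi_{j+\delta}$ has larger rank than $\bar\pi_j$. Therefore
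$$\sum_i\operatorname{rk}\pi_i=\sum_j\frac1k\sum_{\delta\in\mathcal N}\operatorname{rk}\pi_{j+\delta}\ge\sum_j\operatorname{rk}\bar\pi_j+\frac wk\ge R-pv+\frac wk.$$
The contribution of the type to (1) is thus at most $\min(1,V^{pv-w/k})$.

**Step 3: Counting types.** The field $\pi$ is determined by its walls and its values on their windows. To see this, fix distinct offsets $\delta,\delta'$ and move from any site in steps of $\delta'-\delta$. Consecutive sites share a window, so $\pi$ stays constant until we reach a wall window or leave $J+\mathcal N$.

Walls lie in a set of at most $mk^2$ positions. Hence at most $a^w$ fields have $w$ walls, where $a=mk^2p^{pk}=V^{o(1)}$. There are at most $(pm)^{pv}$ choices of $\Omega$.

When $v=0$, (1) is at most $\sum_{w\ge0}(aV^{-1/k})^w=1+V^{-1/k+o(1)}$. When $v\ge1$, it is at most $3(pm)^{pv}a^{kpv}$. Multiplying the latter by $(m^2/V)^{v/2}$ and summing over $v\ge1$ gives at most $V^{-1/2+o(1)}$. Since $k\ge2$, the lemma follows. ∎

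*Proof of Theorem 4.3 for family (II).* Choose $p$ with $(1-\varepsilon)p/(p-1)\le1-\varepsilon/2$. We always have $\mathbb E_uZ_J^p\ge1$. By Lemma C.2 and Markov's inequality, with probability $1-o(1)$,
$$\mathbb E_uZ_J^p\le1+\zeta,\qquad\zeta=V^{-1/(2k)},$$
for all centered boxes $J$ of radius at most $2\ln^4V$.

Write $D(\nu)=\mathrm{KL}(\nu\|u)$. Let $\nu$ be any law on a box containing $J+\mathcal N$, and let $\nu'$ be its image on $J$ under $g$. Data processing and the Gibbs variational inequality give
$$D(\nu')=\mathrm{KL}(\nu'\|Z_Ju)+\mathbb E_{\nu'}\ln Z_J\le D(\nu)+\frac{D(\nu')+\zeta}{p}.$$

Noise retains a random set $A$ of coordinates, each with probability $1-\varepsilon$. By convexity, $D(N_\varepsilon\nu')\le\mathbb E_AD(\nu'_A)$. Since conditioning reduces entropy,
$$D(\nu'_A)\le\sum_{i\in A}\big(\ln V-H(y_i\mid y_{<i})\big),$$
where $y\sim\nu'$ and $y_{<i}$ denotes all earlier coordinates in $J$. The right side has mean $(1-\varepsilon)D(\nu')$. Combining these bounds,
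$$D(N_\varepsilon\nu')\le(1-\varepsilon/2)(D(\nu)+\zeta).$$

The initial divergence is at most the box volume times $\ln V$, which is polylogarithmic. After $\sigma=\lceil\ln V\rceil$ steps it is $o(1)$. Pinsker's inequality gives:

$(*)$ From any initial frame, the law after $\sigma$ steps of a box of radius at most $\ln^4V$ is within $o(1)$ of uniform in total variation.

The $\sigma$-step kernel onto such a box, from the box whose radius is larger by $r\sigma$, therefore contracts total variation by a factor of at most $1/2$. Compose $\sigma^2$ of these kernels along nested boxes of radius at most $13r\tau\le\ln^4V$. Any two initial frames then give laws at distance at most $2^{-\sigma^2}\le Q^{-2}$. This proves forgetting, and $(*)$ gives closeness to uniform. ∎

### C.3 Dirichlet rules

*Proof of Theorem 4.3 for family (III).* It suffices to prove $(*)$. Put $\phi_y(c)=Vf(y\mid c)-1$. The $j$th moment of $Vf(y\mid c)$ is at most $\prod_{i<j}(1+i/\alpha)$. For fixed $y$, the variables $\phi_y(c)$ are thus independent, centered and uniformly subexponential.

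With probability $1-o(1)$, every $Vf(y\mid c)$ is at most $B=\ln^2V$, and
$$\Big|\mathbb E_{c\sim u}\,\phi_y(c)\prod_{\delta\in\mathcal N}\psi_\delta(c)\Big|\le V^{-1/3}\tag{2}$$
for all $y$ and all functions $\psi_\delta$ with values in $[-1,1]$ that ignore coordinate $\delta$. Indeed, by multilinearity it suffices to check the $2^{kV^{k-1}}$ choices with values $\pm1$. Bernstein's inequality bounds each failure probability by $\exp(-\Omega(V^{k-2/3}))$.

Given any initial frame, the cells of $x_1$ are independent with densities at most $B$. The density of $x_2$ on a box $J$ at the pattern $y$ is
$$\sum_{A\subseteq J}\mathbb E\prod_{j\in A}\phi_{y_j}(C(1,j)).$$

For nonempty $A$, greedily select at least $|A|/k^4$ of its points with pairwise differences outside $\mathcal N-\mathcal N+\mathcal N-\mathcal N$. No window meets two selected windows. After conditioning on the cells outside the selected windows, the expectation factorizes over them.

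Within a selected window, every other factor $\phi$ and every single-cell density ignores at least one coordinate. By (2), the term for $A$ has absolute value at most $\theta^{|A|}$, where $\theta=B^{k+1}V^{-1/(3k^4)}$.

The density is therefore within $(1+\theta)^{|J|}-1=o(1)$ of one. Applying this to the last two of the $\sigma$ steps proves $(*)$. ∎

## D Proof of Main Theorem

**Proof roadmap.** We first estimate the probability that the trajectory avoids a fixed number of configurations. We then discard the few configurations that overlap too strongly and compute moments.

Under (A), set $\tau=T$. Under (B), take $\tau$ from Theorem 4.3. In both cases, for large $Q$, the pyramid of height $2\tau$ and base radius $13r\tau$ has at most $Q^{1/100}$ cells. It embeds in the grid because $W\ge30r\tau$.

Fix a rule satisfying Theorem 4.1 for this pyramid and, under (B), Theorem 4.3. All probabilities below are conditional on this rule.

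### D.1 Avoidance probabilities

Consider the first $n\le2Q\ln Q$ examples. Fix at most $j$ target configurations, with $j$ constant, and numbers $\theta_z(c)\in[0,1]$ that vanish for non-targets. Independently *mark* example $z$ with probability $\theta_z(C(z))$, and let $A_z$ be the event that it is marked. Put
$$p_z=\frac1Q\sum_c\theta_z(c),\qquad\bar p=\sum_zp_z,\qquad\Delta=\sum_z\Delta_z,$$
where $\Delta_z$ is the sum of $\mathbb P_{\rm iid}(A_z\cap A_{z'})$ over earlier examples $z'$ whose window overlaps that of $z$. Lemma B.1(3) gives $\Delta_z=O(1/Q)$.

**Lemma D.1 (Avoidance).** *Uniformly over targets and marking probabilities,*
$$(1-o(1))e^{-\bar p}\le\mathbb P(\text{no example is marked})\le(1+o(1))e^{-\bar p+\Delta}.$$

*Proof.* Fix $z=(t,i)$. Set $N_{-1}=\{z\}$. For $h\ge0$, let $N_h$ consist of the examples $z'=(t',i')\le z$ with
$$t-t'\le3^h\tau,\qquad\operatorname{dist}_\infty(i,i')\le10\cdot3^hr\tau.$$
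Let $E_h$ be the event that no example $z'\le z$ outside $N_h$ is marked. These events increase with $h$, and $E_{-1}$ says that no example before $z$ is marked.

**Step 1: Decoupling.** We claim that
$$\mathbb P(A_{z'}\cap E_{h+1})=\big(p_{z'}+O(\eta/Q)\big)\mathbb P(E_{h+1})\qquad(z'\in N_h,\ h\ge-1),\tag{3}$$
and that for $z'\in N_0\setminus\{z\}$,
$$\mathbb P(A_z\cap A_{z'}\cap E_1)\le\big((1+\eta)\mathbb P_{\rm iid}(A_z\cap A_{z'})+O(Q^{-17/16})\big)\mathbb P(E_1).\tag{4}$$

Condition on the frames up to $t_0=t-3^{h+1}\tau$, or on nothing if $t_0<0$. Generate each remaining cell from its own independent seed. A configuration at time at most $t$ depends only on seeds within distance $2\cdot3^{h+1}r\tau$ of its position.

Each example involved in $E_{h+1}$ either precedes time $t_0$ or lies more than $6\cdot3^{h+1}r\tau$ from every position in $N_h$. Thus $E_{h+1}$ is conditionally independent of the marks in $N_h$.

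For (3), note that $t_0\le t'-\tau$. If $t'<\tau$, nothing has been conditioned on and Theorem 4.1 applies directly. Otherwise condition further on frame $t'-\tau$. By forgetting, we may replace that frame with a uniform one, at the cost of a factor $1\pm\eta$ and an additive $Q^{-2}$. Then apply Theorem 4.1.

For (4), take $h=0$. If $t<2\tau$, apply Theorem 4.1 directly. Otherwise make the same replacement at frame $t-2\tau$. This is valid because the conditional probability of both marks, given frame $t-\tau$, is a $[0,1]$-valued function of the box of radius $12r\tau$ around $i$. Definition 4.2 extends to such functions by integrating over level sets.

Under (A) we always have $t<\tau$, so forgetting is never used.

**Step 2: Removing the buffer.** For fixed $h$, we have $|N_h|=O(Q^{1/100})$. A union bound and (3) give
$$\mathbb P(E_h)\le\mathbb P(E_{-1})+O(Q^{-0.99})\,\mathbb P(E_{h+1}).$$
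Iterating a constant number of times shows that, for any fixed $a$,
$$\mathbb P(E_{-1})\le\mathbb P(E_0)\le\mathbb P(E_1)\le(1+O(Q^{-0.99}))\mathbb P(E_{-1})+O(Q^{-a}).$$

**Step 3: One more example.** We have
$$0\le\mathbb P(A_z\cap E_0)-\mathbb P(A_z\cap E_{-1})\le\sum_{z'\in N_0\setminus\{z\}}\mathbb P(A_z\cap A_{z'}\cap E_1).$$
Non-overlapping pairs have $\mathbb P_{\rm iid}$-probability $O(Q^{-2})$. By (4), the sum is therefore at most $(\Delta_z+O(\eta/Q))\mathbb P(E_1)$.

Let $U$ and $U'$ be the avoidance probabilities before and after including $z$. Using (3) with $h=-1$ and Step 2,
$$U\big(1-p_z-O(\eta/Q)\big)-O(Q^{-a})\le U'\le U\big(1-p_z+\Delta_z+O(\eta/Q)\big)+O(Q^{-a}).$$

Iterate over $z$. The total error in the exponent is $O(n\eta/Q)=o(1)$. Every partial product of the factors lies between $Q^{-O(1)}$ and $Q^{O(1)}$, with exponents depending only on $j$. Taking $a$ large makes the additive errors negligible. ∎

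### D.2 Proof of Theorem 4.4

**Step 1: Strong overlaps are rare.** Say that $c'$ *fits* $c$ at shift $s$ if $c'(\delta)=c(\delta+s)$ whenever both sides are defined. Under $\mathbb P_{\rm iid}$, two windows in one frame at this shift read $c,c'$ with probability $Q^{-1}V^{-\partial(s)}$ if they fit, and zero otherwise.

Call $s$ *tight* if $V^{\partial(s)}\le\ln^5Q$. This includes $s=0$. There are at most $k^2=O(\ln^2Q)$ overlapping shifts, so the non-tight ones contribute $O(\ln^{-2}Q)$ to $\Delta$.

Distinct configurations are *partners* if they fit at a tight shift. Each configuration has at most $k^2\ln^5Q=Q^{o(1)}$ partners.

Call $c$ *exceptional* if some $c'$ fits it at two tight shifts $s>s'$. Then $c(\delta+s)=c(\delta+s')$ for all but at most $\partial(s)+\partial(s')$ offsets $\delta$. Each equation fixes a different coordinate in terms of an earlier one. Hence at most $k^4\ln^{10}Q=Q^{o(1)}$ configurations are exceptional.

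A non-exceptional configuration fits itself at no nonzero tight shift, and fits each partner at just one. For non-exceptional targets with $e$ pairs of partners, it follows that
$$\Delta\le\frac{en}{2Q}+o(1).\tag{5}$$

**Step 2: Precedent counts.** Suppose $n/Q\to\lambda$. Take distinct non-exceptional $c,c'$ that are not partners, and mark their occurrences with probabilities $\theta,\theta'$. Lemma D.1 and (5) give, uniformly over such pairs,
$$\mathbb E\big[(1-\theta)^{K_c(n)}(1-\theta')^{K_{c'}(n)}\big]\to e^{-\lambda(\theta+\theta')}.$$
The two counts converge to independent Poisson variables. These pairs form a fraction $1-o(1)$ of all pairs, so Chebyshev's inequality proves part (1).

**Step 3: Exceptional configurations are covered.** From now on, $n=Q(\ln Q+\gamma+o(1))$. Mark the occurrences of any one configuration with probability $1/10$. Then $\bar p=n/(10Q)$, and Lemma B.1(3) gives $\Delta\le n/(20Q)$.

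That configuration is therefore missing with probability $O(Q^{-1/20})$. With probability $1-o(1)$, all exceptional configurations have appeared, and we may omit them from $M(n)$ and $M(n')$.

**Step 4: Factorial moments.** Fix $j$ and consider ordered $j$-tuples of distinct non-exceptional configurations. There are $(1-o(1))Q^j$ tuples without partners. Each is entirely missing with probability $(1+o(1))e^{-jn/Q}$, so together they contribute $e^{-j\gamma}+o(1)$ to the $j$th factorial moment.

Now suppose the partner graph of a tuple has $v<j$ components. There are at most $Q^{v+o(1)}$ such tuples. Select two partners from one component and one configuration from each other component. By (5), these $v+1$ configurations are all missing with probability
$$O\big(e^{-(v+1/2)n/Q}\big)=O(Q^{-v-1/2}).$$
These tuples contribute $o(1)$. All factorial moments converge to those of $\mathrm{Poisson}(e^{-\gamma})$, which proves part (2).

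**Step 5: Late arrivals.** Lemma D.1 allows each target to be marked through either the first $n$ or the first $n'$ examples. Take a $j$-tuple without partners. By inclusion–exclusion, the probability that all its members first appear between $n$ and $n'$ is
$$e^{-jn/Q}\big((1-e^{-\mu})^j+o(1)\big).$$
Tuples with partners are negligible by Step 4. The factorial moments therefore converge to $\big(e^{-\gamma}(1-e^{-\mu})\big)^j$, which proves part (3). ∎
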